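# The non-parametric Bayes limit of D-BETEL via the method of types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty, Bhattacharya and Pati justify their distributionally constrained empirical likelihood, D-BETEL, by identifying its posterior as a limit of non-parametric Bayes posteriors, pointwise and in total variation. We give a short, self-contained proof of this limit theorem, using one tail bound for the number of mixture components and one counting estimate for their weights. The printed statement needs two corrections, and we show by example that it is false without them. The constrained prior must be normalized given its atoms, as is done implicitly in the original proof. Parameter values at which the constraint is only just feasible must also be excluded. A vanishing enlargement of the constraint removes the second restriction.

***Keywords:*** Empirical likelihood; Entropy; Method of types; Non-parametric Bayes; Wasserstein metric.

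## 1 Introduction

A parametric model is seldom exactly right, and an ordinary posterior can react strongly to small departures from it. Empirical likelihood (Owen, 2001) avoids a full model by re-weighting the observations, but its use in Bayes' formula calls for a justification. Schennach (2005) gave one for the exponentially tilted empirical likelihood under moment conditions, by obtaining it as the limit of a non-parametric Bayes procedure. Chib et al. (2018) developed the large-sample theory.

Chakraborty, Bhattacharya and Pati (2023), hereafter CBP, replace the moment conditions by the requirement that the re-weighted sample lie within distance $\varepsilon$ of a parametric distribution $F_\theta$. They call the method D-BETEL. Their main result (CBP, Theorem 2) states that its posterior is the limit of posteriors under a constrained mixture of finite mixtures prior (Miller and Harrison, 2018). Their proof is the only earlier one we know. It rests on a separate theorem about the number of components, and uses two-sided Stirling bounds, Pinsker's inequality, a Lagrangian dual, shrinking neighbourhoods of the optimal weights, and a lower bound specific to their transport metric. We refer throughout to the 2023 arXiv version, and have not compared it with the text of the 2026 journal version.

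Our goal is a proof that needs none of these devices. After rescaling, the likelihood is at most one, so all mixtures with too many components can be discarded at once by their prior mass. What remains is a conditional expectation of a single multinomial vector, and its limit follows by comparison with one feasible lattice point. The metric enters only through continuity and convexity.

The outline of reducing to the observed support and then maximizing entropy is due to Schennach and CBP. The comparison step is the classical proof of the conditional law of large numbers by the method of types (Vasicek, 1980; Csiszár, 1984, 1998; Cover and Thomas, 2006, Chapter 11). We give it in full because our constraint set moves with the grid. Shrinking enlargements of a constraint are also a known device (Cattiaux and Gozlan, 2007). Dewaskar et al. (2023) use Sanov's theorem to justify a related re-weighting method.

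We do not prove CBP's theorem in its literal wording, because that wording is false. Their text normalizes the constrained prior over all mixtures, whereas their proof normalizes it over the weights with the atoms held fixed. Section 2.1 states the limit theorem for the model their proof analyses, together with counterexamples that account for both corrections. Section 2.2 treats their metric. Complete proofs follow the references.

## 2 The D-BETEL posterior

Fix $\varepsilon>0$ and a sample $x=(x_1,\dots,x_n)$ of points of $\mathbb R^d$, which are distinct, as in the proofs of CBP. Let $\{F_\theta:\theta\in\Theta\}$ be a family of distributions, and let $\pi$ be a prior probability density with respect to a $\sigma$-finite measure $d\theta$. Write $\Delta$ for the closed probability simplex in $\mathbb R^n$. Given a discrepancy $\mathrm D$, put
$$
H(w)=-\sum_{i=1}^n w_i\log w_i,\qquad \nu_{w,z}=\sum_{i=1}^n w_i\delta_{z_i},\qquad g_\theta(w,z)=\mathrm D(F_\theta,\nu_{w,z}).
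$$
We take $g_\theta(w,z)$ to be measurable in $\theta$, and use only the following property of $\mathrm D$.

**Condition (R).** For each $\theta$, the function $g_\theta$ is Hölder continuous on $\Delta\times U$ for some neighbourhood $U$ of $x$, and $g_\theta(\cdot,x)^r$ is convex for some $r>0$.

CBP give their proof for one metric, called ANDREW. By Theorem 3 below, that metric always satisfies (R).

Under (R), the set $C(\theta)=\{w\in\Delta:g_\theta(w,x)\le\varepsilon\}$ is compact and convex. If it is non-empty, the strictly concave function $H$ has a unique maximizer $w^\star(\theta)$ on it. The D-BETEL likelihood and posterior are
$$
L(\theta)=\prod_{i=1}^n w_i^\star(\theta),\qquad \pi(\theta\mid x)=\frac{\pi(\theta)L(\theta)}{\int \pi L\,d\theta},\tag{2.1}
$$
with $L(\theta)=0$ when $C(\theta)$ is empty. We suppose that this posterior exists, that is, $\int\pi L\,d\theta>0$.

CBP maximize over positive weights only, which gives the same $L$. If $C(\theta)$ contains a positive vector, then $w^\star(\theta)$ is positive because $-t\log t$ has infinite slope at zero. Otherwise both conventions give $L(\theta)=0$.

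Call $\theta$ *critical* if $\min_{w\in\Delta}g_\theta(w,x)=\varepsilon$. The critical sets for different values of $\varepsilon$ are disjoint, so they have prior probability zero for all but countably many $\varepsilon$.

### 2.1 D-BETEL as a non-parametric Bayes limit

**Assumptions.** We use the regime of CBP, with $N$ always taken large. Fix $\alpha>\beta>0$ and $A>0$, and set
$$
K=\lceil N^\alpha\rceil,\qquad 2\rho=N^\beta/K,\qquad M=(K+1)^d,\qquad q=1-p=\frac1{AM^{N+1}}.
$$
The grid $\mathcal X^N$ consists of the $M$ points with all coordinates in $\{-N^\beta/2+2\rho j:0\le j\le K\}$. The cell of a grid point $y$ is $y+[-\rho,\rho)^d$.

The nuisance parameter is $\xi=(k,\mu,b)$. Under its unconstrained law $Q_N$, the number of atoms has mass function $pq^{k-1}$, $k\ge1$. Given $k$, independently,
$$
\mu_1,\dots,\mu_k\overset{\text{i.i.d.}}{\sim}\text{Uniform}(\mathcal X^N),\qquad b\sim\text{Multinomial}(N;1/k,\dots,1/k).
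$$
Let $P_\xi=\sum_h(b_h/N)\delta_{\mu_h}$. Given $\xi$, the observations are independent, and each is uniform on the cell of a point drawn from $P_\xi$. The parameter $\theta\sim\pi$ enters by restricting $\xi$ to the slice
$$
S_N(\theta)=\{\xi:\ b_1,\dots,b_k\ge1,\ \ \mathrm D(F_\theta,P_\xi)<\varepsilon_N\}.
$$
CBP take $\varepsilon_N=\varepsilon$. The restricted prior can be normalized either globally or given the atoms:
$$
\pi_N(\xi\mid\theta)=\frac{Q_N(\xi)\,1_{S_N(\theta)}(\xi)}{Q_N(S_N(\theta))},\tag{2.2}
$$
$$
\pi_N(\xi\mid\theta)=\frac{Q_N(\xi)\,1_{S_N(\theta)}(\xi)}{Q_N(S_N(\theta)\mid k,\mu)}\qquad(0/0=0).\tag{2.3}
$$
In either case $\pi_N(\theta\mid x)$ denotes the marginal posterior density of $\theta$.

Under (2.3), one draws the atoms first and then draws the counts conditionally on the constraint. If the atoms admit no feasible counts, no sample is produced. Redrawing the whole pair $(\theta,\xi)$ in that event gives a proper joint prior on the slices with the same posterior, although its $\theta$-marginal need not be $\pi$.

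The text of CBP specifies (2.2). In Step 1 of the proof of their Theorem 2, however, the denominator is replaced by a sum $D_x^\star(\theta)$ over the weights alone, with $k=n$ and the atoms fixed at the data. This is the normalization (2.3), and the rest of their proof uses it.

**Theorem 1.** *Assume (R) and the normalization (2.3).*

*(a) Let $\varepsilon_N=\varepsilon$, and suppose that the critical set has prior probability zero. Then, as $N\to\infty$,*
$$
\pi_N(\theta\mid x)\to\pi(\theta\mid x)\quad\text{at every non-critical }\theta,
$$
$$
\int|\pi_N(\theta\mid x)-\pi(\theta\mid x)|\,d\theta\to0,\qquad\text{and}\qquad \Pr(k=n\mid x)\to1.
$$

*(b) Let $\varepsilon_N=\varepsilon+1/\log N$. Then the same conclusions hold with no condition on the critical set, and the pointwise convergence holds at every $\theta$.*

The last limit in (a) is the conclusion of Theorem 1 of CBP. Here it is a by-product of the proof. The next result shows that neither the change of normalization nor the restriction in (a) can be omitted.

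**Theorem 2.** *Let $d=1$, $x=(0,2)$ and $F_\theta=\mathrm N(\theta,1)$. Let $\pi$ be uniform on $[-2,2]$, and let $\mathrm D$ be ANDREW.*

*(a) Use (2.2) with $\varepsilon_N=\varepsilon=\sqrt5$. The posterior probability of $J=[-1.1,-0.9]$ tends to zero, whereas its D-BETEL posterior probability is positive. Hence convergence to (2.1) holds neither in total variation nor almost everywhere.*

*(b) Use (2.3) with $(\alpha,\beta)=(2,1)$ and $\varepsilon_N=\varepsilon=g_1((\tfrac12,\tfrac12),x)$. Then $\theta=1$ is critical, and pointwise convergence fails there. If the prior is mixed with a point mass at $1$, convergence in total variation fails too.*

Theorems 1 and 2 are proved in Section S1.

### 2.2 Regularity of ANDREW

CBP build ANDREW on the mixture couplings of Delon and Desolneux (2020) and the entropic restriction of Cuturi (2013). Let $F=\sum_js_jF_j$ be a finite mixture of elliptical distributions with finite second moments. The squared distance from $F$ to $\nu_{w,z}$ is a sum of $d+1$ transport costs. The first uses mixtures of couplings of the components $F_j$ with the components $\delta_{z_i}$. The others use arbitrary couplings of the one-dimensional marginals $F^{(l)}$ and $\nu^{(l)}_{w,z}$.

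The only coupling with a point mass is the product coupling, so the definition reads
$$
W_{\rm AR}^2(F,\nu_{w,z})=\min_{\Gamma\in\mathcal G(w)}\sum_{j,i}\Gamma_{ji}\int|y-z_i|^2F_j(dy)+\sum_{l=1}^dW_2^2\big(F^{(l)},\nu_{w,z}^{(l)}\big).\tag{2.4}
$$
Here $W_2$ is the 2-Wasserstein distance. The set $\mathcal G(w)$ consists of the non-negative matrices with row sums $s$, column sums $w$ and $\mathrm{KL}(\Gamma\,\|\,sw^{\mathsf T})\le a$, for a fixed $a\ge0$.

**Theorem 3.** *The map $w\mapsto W_{\rm AR}^2(F,\nu_{w,z})$ is convex, and*
$$
\big|W_{\rm AR}(F,\nu_{w,z})-W_{\rm AR}(F,\nu_{w',z'})\big|\le\sqrt2\,\max_i|z_i-z_i'|+\|w-w'\|_1^{1/2}\max_{i,j}|z_i-z_j|.\tag{2.5}
$$
*In particular, ANDREW satisfies (R).*

The proof, in Section S2, works directly from the definition.

## 3 Discussion

The proofs explain why the normalization matters. When the uniform weights violate the constraint, the multinomial probability of satisfying it is exponentially small in $N$, at a rate that depends on $\theta$ and on the atoms. The denominator in (2.3) cancels this probability exactly, and the product of the weights is what remains. The denominator in (2.2) does not depend on the atoms, and so cannot cancel it for every sample. Theorem 2 concerns only this interpretation of D-BETEL. It has no bearing on the definition (2.1) or on its computation.

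---

# Supplementary material

## S1 Proofs of Theorems 1 and 2

### S1.1 Preliminaries

For large $N$, the observations lie in distinct cells, whose centres $z^N=(z_1^N,\dots,z_n^N)$ converge to $x$.

Let $\Delta_N$ be the set of $w\in\Delta$ for which every $Nw_i$ is a positive integer. It has at most $N^n$ elements. Every $w\in\Delta$ is within $O(1/N)$ of a point $[w]_N\in\Delta_N$: take counts $1+\lfloor(N-n)w_i\rfloor$ for $i<n$, and give the remainder to the last coordinate. Put
$$
C_N(\theta)=\{w\in\Delta_N:g_\theta(w,z^N)<\varepsilon_N\}.
$$

Let $W$ be the random vector with $NW\sim\text{Multinomial}(N;1/n,\dots,1/n)$. Comparison with $\int_1^m\log t\,dt$ gives $\log m!=m\log m-m+O(\log N)$ for $1\le m\le N$. Hence, uniformly in $w\in\Delta_N$,
$$
\Pr(W=w)=n^{-N}\exp\{NH(w)+O(\log N)\}.\tag{S.1}
$$

### S1.2 Proof of Theorem 1

**Step 1 (summing out the atoms).** Apart from the constant $(2\rho)^{-nd}$, the likelihood of $\xi$ is
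$$
\ell(\xi)=\prod_{i=1}^nP_\xi(\{z_i^N\})\in[0,1].
$$
If $k\le n$, it vanishes unless $k=n$ and $\mu$ is an ordering of $z^N$. That event has $Q_N$-probability $c_N=pq^{n-1}n!\,M^{-n}$, and on it $\ell(\xi)=\prod_h(b_h/N)$. The event $k>n$ has $Q_N$-probability $q^n$.

For each $(k,\mu)$, the sum of (2.3) over $b$ is at most $Q_N(k,\mu)$. Since the counts are exchangeable, we obtain
$$
\sum_\xi\ell(\xi)\,\pi_N(\xi\mid\theta)=c_N\{L_N(\theta)+r_N(\theta)\},\qquad L_N(\theta)=\mathbb E\Big[\prod_{i=1}^n W_i\ \Big|\ W\in C_N(\theta)\Big].\tag{S.2}
$$
Here $L_N(\theta)=0$ if $C_N(\theta)$ is empty. The remainder $r_N$ collects the terms with $k>n$, so
$$
0\le r_N(\theta)\le\delta_N:=\frac{q^n}{c_N}=\frac{M^n}{n!\,(AM^{N+1}-1)}\longrightarrow0.\tag{S.3}
$$

**Step 2 (the limit of the weights).** Fix $\theta$, non-critical in case (a), and drop it from the notation. We show that $L_N\to L$.

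Since $g$ is continuous, $z^N\to x$ and $\varepsilon_N\to\varepsilon$,
$$
\text{every subsequential limit of points }w_N\in C_N\text{ lies in }C.\tag{S.4}
$$
If $C$ is empty, compactness of $\Delta$ shows that $C_N$ is eventually empty, and then $L_N=0=L$. Suppose that $C$ is non-empty. We claim that there are $v_N\in C_N$ with $v_N\to w^\star$.

- In case (a), some $v\in\Delta$ has $g(v,x)<\varepsilon$. For $0<t\le1$, the point $w_t=(1-t)w^\star+tv$ satisfies $g(w_t,x)<\varepsilon$ by convexity of $g^r$. By continuity, $[w_t]_N\in C_N$ for large $N$. Thus $\limsup_N\operatorname{dist}(w^\star,C_N)\le t|v-w^\star|$, and we let $t\downarrow0$.
- In case (b), take $v_N=[w^\star]_N$. With $\kappa>0$ the Hölder exponent, $g(v_N,z^N)\le\varepsilon+O((N^{-1}+\rho)^\kappa)$. Since $\rho=O(N^{\beta-\alpha})$, this is eventually less than $\varepsilon+1/\log N$.

Now fix $\eta>0$, and let $B_N=\{w\in C_N:|w-w^\star|\ge\eta\}$. By compactness, (S.4) and the uniqueness of $w^\star$,
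$$
\limsup_N\ \max_{B_N}H<H(w^\star)=\lim_NH(v_N),
$$
where a maximum over the empty set is $-\infty$. So there is $\gamma>0$ such that $H\le H(v_N)-\gamma$ on $B_N$ for all large $N$. By (S.1),
$$
\Pr(W\in B_N\mid W\in C_N)\le\frac{\Pr(W\in B_N)}{\Pr(W=v_N)}\le N^n e^{-N\gamma+O(\log N)}\longrightarrow0.
$$
Thus $W\to w^\star$ in conditional probability. The function $w\mapsto\prod_iw_i$ is bounded and continuous on $\Delta$, so $L_N\to L$.

**Step 3 (normalization).** The functions $m_N=L_N+r_N$ are uniformly bounded. They converge to $L$ at every non-critical $\theta$ in case (a), and at every $\theta$ in case (b). The latter also shows that $L$ is measurable. In both cases, dominated convergence gives
$$
\int\pi\,|m_N-L|\,d\theta\to0,\qquad\text{and hence}\qquad\int\pi m_N\,d\theta\to\int\pi L\,d\theta>0.
$$
By (S.2), $\pi_N(\theta\mid x)=\pi(\theta)m_N(\theta)/\int\pi m_N\,d\theta$. Pointwise and total variation convergence follow. Finally,
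$$
\Pr(k\ne n\mid x)\le\frac{\delta_N}{\int\pi m_N\,d\theta}\longrightarrow0.\qquad\blacksquare
$$

**Remark.** CBP reduce their theorem to a version of $L_N$ with $z^N$ replaced by $x$, a non-strict constraint, and masses proportional to $\prod_iw_i^{-Nw_i+1/2}$. These masses also have the form $\exp\{NH(w)+O(\log N)\}$. Step 2 therefore applies to their expression without change at every non-critical $\theta$.

### S1.3 Proof of Theorem 2

Put $u=(\tfrac12,\tfrac12)$ and $e=(1,0)$. Since $F_\theta$ has one component, the first term of (2.4) at $z=x$ is
$$
f_\theta(w)=1+w_1\theta^2+w_2(2-\theta)^2.
$$
The independent coupling bounds the second term by the same quantity. Hence
$$
f_\theta(w)\le g_\theta(w,x)^2\le2f_\theta(w),\qquad f_\theta(u)=2+(\theta-1)^2,\qquad f_\theta(e)=1+\theta^2.\tag{S.5}
$$
Whenever $g_\theta(e,x)<\varepsilon$, the value $\theta$ is non-critical. By continuity $C(\theta)$ then contains a positive vector, so $L(\theta)>0$.

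**Part (a).** For $\theta\in J$, (S.5) gives
$$
g_\theta(e,x)^2\le4.42,\qquad g_\theta(u,x)^2\ge5.61,\qquad g_{-\theta}(u,x)^2\le4.02.
$$
Since $\varepsilon^2=5$, the first bound shows that $J$ has positive D-BETEL posterior probability.

The right side of (2.5) does not depend on $\theta$. The other two bounds therefore give a neighbourhood $V$ of $u$, consisting of positive vectors, such that for all large $N$ and all $\theta\in J$,
$$
V\cap C_N(\theta)=\emptyset,\qquad V\cap\Delta_N\subset C_N(-\theta).
$$
Let $E_N(\theta)=\mathbb E[W_1W_2\,1\{W\in C_N(\theta)\}]$. By the law of large numbers, $W\to u$ in probability. Thus $E_N(\theta)\to0$ and $E_N(-\theta)\to1/4$, uniformly over $\theta\in J$.

Under (2.2), the computation in Step 1 gives
$$
\pi_N(\theta\mid x)\ \propto\ \frac{E_N(\theta)+r_N'(\theta)}{Q_N(S_N(\theta))},\qquad 0\le r_N'(\theta)\le\delta_N,\quad |\theta|\le2.
$$
The denominator is positive for large $N$, because a single atom at the grid point nearest to $\theta$ has squared distance at most $2(1+\rho^2)<5$. It is also even in $\theta$, because reflection about zero preserves the grid, $Q_N$ and $W_{\rm AR}$, and exchanges $F_\theta$ with $F_{-\theta}$. Therefore
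$$
\sup_{\theta\in J}\frac{\pi_N(\theta\mid x)}{\pi_N(-\theta\mid x)}\le\sup_{\theta\in J}\frac{E_N(\theta)+\delta_N}{E_N(-\theta)}\longrightarrow0.
$$
Since $\int_J\pi_N(-\theta\mid x)\,d\theta\le1$, the posterior probability of $J$ tends to zero. This rules out convergence in total variation. It also rules out convergence almost everywhere, which for probability densities implies convergence in total variation by Scheffé's lemma.

**Part (b).** The function $g_1(\cdot,x)^2$ is convex and symmetric in $(w_1,w_2)$, so it is minimized at $u$. Thus $\theta=1$ is critical and $L(1)=1/4$.

For even $N\ge4$, both observations are grid points, so $z^N=x$ and $C_N(1)$ is empty. Hence $m_N(1)\le\delta_N\to0$ along even $N$.

On the other hand,
$$
\varepsilon^2=2+W_2^2(F_1,\nu_{u,x})>2.
$$
By (S.5), $g_\theta(e,x)<\varepsilon$ for $\theta$ near zero. Step 2 and Fatou's lemma then give $\liminf_N\int\pi m_N\,d\theta>0$. So $\pi_N(1\mid x)\to0$ along even $N$, although $\pi(1\mid x)>0$. If the prior also has an atom at $1$, the same argument applies to the posterior mass of $\{1\}$. $\blacksquare$

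**Remark.** The bounds in part (a) stay on the same side of $5$ for all samples near $(0,2)$, so the failure is not confined to a null set of samples. The proof also applies if the denominator in (2.2) is omitted, that is, if the joint law of $(\theta,\xi)$ is truncated to the slices.

## S2 Proof of Theorem 3

We use two standard consequences of the log-sum inequality (Cover and Thomas, 2006, Section 2.7). Relative entropy is jointly convex, and it does not increase when the same Markov kernel is applied to both arguments.

**Convexity.** Let $\Gamma\in\mathcal G(w)$, $\Gamma'\in\mathcal G(w')$ and $0\le t\le1$. Joint convexity gives
$$
t\Gamma+(1-t)\Gamma'\in\mathcal G(tw+(1-t)w').
$$
Couplings of the one-dimensional marginals can be mixed in the same way. Every cost in (2.4) is linear in the coupling, so each of the $d+1$ minima is convex in $w$.

**Continuity.** Couple labels $I\sim w$ and $I'\sim w'$ so that $\Pr(I\ne I')=\|w-w'\|_1/2$. Let $T$ be the transition matrix from $I$ to $I'$.

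Realize an optimal coupling for each term of (2.4) as the joint law of a draw from $F$, or from $F^{(l)}$, and a label with law $w$. Pass each label through $T$, and replace the atoms $z$ by $z'$. In the first term, $\Gamma$ becomes $\Gamma T$, which has marginals $s$ and $w'$ and satisfies
$$
\mathrm{KL}(\Gamma T\,\|\,sw'^{\mathsf T})=\mathrm{KL}(\Gamma T\,\|\,sw^{\mathsf T}T)\le\mathrm{KL}(\Gamma\,\|\,sw^{\mathsf T})\le a.
$$
All the new couplings are therefore admissible for $\nu_{w',z'}$.

Stack the $d+1$ couplings into a pair of random vectors in $\mathbb R^{2d}$. The modification moves the second vector by $2\,\mathbb E|z_I-z'_{I'}|^2$ in mean square, half from the first block and half from the $d$ marginal blocks. Minkowski's inequality gives
$$
W_{\rm AR}(F,\nu_{w',z'})\le W_{\rm AR}(F,\nu_{w,z})+\big(2\,\mathbb E|z_I-z'_{I'}|^2\big)^{1/2}.
$$
The transition matrix from $I'$ to $I$ gives the same inequality with the two measures exchanged. Finally,
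$$
|z_I-z'_{I'}|\le\max_i|z_i-z'_i|+1\{I\ne I'\}\max_{i,j}|z_i-z_j|,
$$
and a second use of Minkowski's inequality yields (2.5). $\blacksquare$
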